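# A square-root moment filter for multidimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment filter of Zhao and Sarmavuori keeps the moments of degree below $2N$ and turns them into a quadrature rule at each step. In more than one dimension, this rule has signed weights. We prove that the rule can diverge on a continuous integrand, which refutes its stated convergence results. We also prove that, on a planar linear Gaussian model, the filter breaks down at the first measurement with probability tending to one as $N\to\infty$. We then replace the weights by a positive semidefinite matrix acting on square roots of densities. The new filter needs $O(N^d)$ nodes in dimension $d$. In exact arithmetic it never breaks down, provided that the likelihood is positive and the initial and transition laws have densities with finite moments. For dissipative models with Gaussian bounds on these densities, its total variation error per step is $O(e^{-c\sqrt N})$ if the model is analytic in a strip, and $O(e^{-cN})$ if it is linear Gaussian. These orders are optimal for methods that see only the moments. In the analytic case, the error bound is uniform in time if the likelihood has integrable oscillation.

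## 1. Introduction

We consider hidden Markov models of the form
$$
X_1\sim\mu_1,\qquad X_{k+1}\mid X_k\sim q(X_k,\cdot),\qquad Y_k\mid X_k\sim g(X_k,\cdot),\tag{1}
$$
where $X_k\in\mathbb R^d$. Here $\mu_1$ and $q(z,\cdot)$ are Lebesgue densities with all moments finite, and $g(z,\cdot)$ is a strictly positive density with respect to a $\sigma$-finite measure $dy$. The state may, for instance, be a diffusion sampled at the measurement times. The task is to compute the predictive law $\mu_k$ of $X_k$ given $Y_{1:k-1}$, the filtering law $\pi_k$ of $X_k$ given $Y_{1:k}$, and the likelihood $L_T$ of $Y_{1:T}$.

Zhao and Sarmavuori [1] represent these laws by their moments of degree at most $2N-1$. For $d=1$, the moments determine a Gauss rule [2], whose weights are positive. For $d\ge2$, they build a rule from $d$ matrices that do not commute. It has up to order $N^{d^2}$ nodes, and its weights can be negative. The recursion can continue only while the Gram matrix of the moments is positive definite, and their analysis assumes that it always is. In their planar experiment, this fails in 909 of 10,000 runs at $N=5$, and in 4,746 runs at $N=7$. They ask for a stable and cheaper multidimensional rule, and whether the error stays bounded in time.

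### 1.1. Contributions

We first describe the negative results, which hold in exact arithmetic and already for $d=2$. The signed rule diverges for some continuous integrand, so Propositions 3 and 10 of [1] are false (Theorem 12). Moreover, for a strongly correlated Ornstein–Uhlenbeck model with accurate measurements, the first updated Gram matrix has a negative eigenvalue with probability at least $1-Ce^{-cN}$ (Theorem 13). Raising the order therefore causes the failure instead of curing it.

Our main contribution is a filter without these defects. The weights of [1] are the row sums of a positive semidefinite matrix. We keep this matrix and apply it, as a quadratic form, to $\sqrt{gq}$. The construction uses only the moments and linear algebra, and it does not require a positive cubature rule for the current law. It has the following properties.

- It is well defined for every model (1), every $N\ge2$, and all data. With the nodes of [1] and $d=1$, it is the filter of [1]. A second choice of nodes reduces their number to $O(N^d)$.
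- Suppose that the dynamics are dissipative and the initial and transition densities have two-sided Gaussian bounds. Then the error after $T$ steps is at most $(1+\varepsilon_N)^T-1$, where $\varepsilon_N$ is a polynomial approximation error (Theorem 6). No filter stability is assumed.
- Under the same assumptions, $\varepsilon_N\le Ce^{-c\sqrt N}$ if $\sqrt{gq}$ extends analytically and boundedly to a strip, and $\varepsilon_N\le Ce^{-cN}$ for linear Gaussian models (Corollary 7). Neither exponent can be improved beyond its constant (Proposition 14).
- In the analytic case, if the likelihood also has integrable oscillation, the mean error is at most $Ce^{-c\sqrt N}$ at all times (Theorem 10).

### 1.2. Structure

Section 2 constructs the quadrature, and Section 3 derives and analyses the filter. Section 4 contains the counterexamples and the lower bounds. Conclusions are in Section 5, and related works in Section 6.

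We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_1$ for the $L^1$ norm. The positive constants $c$ and $C$ may depend on $d$ and the model, but not on $N$, the time, or the data.

## 2. Quadrature with matrix weights

Fix $N\ge2$, and let $\mathcal P$ be the space of polynomials of total degree at most $N-1$. Its dimension is $S\le N^d$. Let $\mu$ be a probability measure with finite moments whose Gram matrix on $\mathcal P$ is positive definite. We give $\mathcal P$ the inner product and norm of $L^2(\mu)$, and write $e$ for the constant polynomial $1$. As in [1, 3], define symmetric operators $H_1,\dots,H_d$ on $\mathcal P$ by
$$
\langle p,H_ip'\rangle=\int x_i\,p\,p'\,d\mu .
$$
They depend only on the moments of degree at most $2N-1$. Since $H_ip$ is the orthogonal projection of $x_ip$ onto $\mathcal P$,
$$
H_{i_1}\cdots H_{i_n}e=x_{i_1}\cdots x_{i_n},\qquad n\le N-1.\tag{2}
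$$

### 2.1. Nodes and weights

We look for nodes $\lambda_j\in\mathbb R^d$ and vectors $v_j\in\mathcal P$, $j=1,\dots,M$, such that $\sum_jf(\lambda_j)v_j$ approximates $f$ itself in $L^2(\mu)$. Its squared norm then approximates $\int f^2d\mu$ and is never negative. We give two choices. Each comes with a norm $|\cdot|_*$ on $\mathbb R^d$ and a radius $R(\mu)$.

*Cartesian nodes.* Let $P_{i,n}$ be the spectral projection of $H_i$ for its eigenvalue $t_{i,n}$. For $j=(n_1,\dots,n_d)$, put
$$
\lambda_j=(t_{1,n_1},\dots,t_{d,n_d}),\qquad v_j=P_{1,n_1}\cdots P_{d,n_d}\,e .
$$
We take $|\cdot|_*=|\cdot|_\infty$ and $R(\mu)=\max_i\|H_i\|$. The rule of [1] has these nodes and the weights $w_j=\langle e,v_j\rangle$. Since $\sum_lv_l=e$, these weights are the row sums of the matrix $(\langle v_j,v_l\rangle)$.

*Ball nodes.* Fix a cubature rule $(\zeta_j,c_j)$ with positive weights for the uniform distribution on the unit ball, exact to degree $2N-2$. One exists with $M\le(2N)^d$ nodes [4], and it does not depend on $\mu$. Let $K$ be the reproducing kernel of $\mathcal P$ for this uniform distribution. We take $|\cdot|_*=|\cdot|$ and
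$$
R(\mu)=\Bigl\|\sum_iH_i^2\Bigr\|^{1/2},\qquad \lambda_j=R(\mu)\,\zeta_j,\qquad v_j=c_j\,K\bigl(\zeta_j,\cdot/R(\mu)\bigr).
$$

**Lemma 1.** *Let $\gamma=\max(d^2,4d)$ and $\Lambda=\sum_j\|v_j\|$. For either choice:*

1. *$\sum_jp(\lambda_j)v_j=p$ for all $p\in\mathcal P$;*
2. *$|\lambda_j|_*\le R(\mu)$, $\|H_i\|\le R(\mu)$, and $R(\mu)\le\sup_{0\ne p\in\mathcal P}\bigl\||x|_*\,p\bigr\|/\|p\|$;*
3. *$M\le N^\gamma$ and $1\le\Lambda^2\le N^\gamma$.*

*Proof.* For Cartesian nodes, (1) follows from the spectral theorem and Equation (2). For ball nodes, it is the reproducing property of $K$, evaluated by an exact cubature. Part (2) follows from the definitions and $\|H_ip\|\le\|x_ip\|$. Taking $p=1$ in (1) gives $\Lambda\ge1$.

For Cartesian nodes, Pythagoras' theorem applied $d$ times gives $\sum_j\|v_j\|^2=1$. Hence $\Lambda^2\le M\le N^{d^2}$.

For ball nodes, we use the identity [5, 6]
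$$
K(\zeta,\zeta')=\sum_{n<N}\Bigl(1+\frac{2n}{d}\Bigr)\int C_n^{d/2}(u\cdot\zeta)\,C_n^{d/2}(u\cdot\zeta')\,\sigma(du).
$$
Here $\sigma$ is the uniform distribution on the unit sphere, and $C_n^{d/2}$ is the Gegenbauer polynomial. On $[-1,1]$, its modulus is at most $\binom{n+d-1}{n}\le N^{d-1}$. Write $R=R(\mu)$. By Cauchy–Schwarz, $\|u\cdot H\|\le R$ for every unit vector $u$. Equation (2) then gives
$$
\|C_n^{d/2}(u\cdot x/R)\|=\|C_n^{d/2}(u\cdot H/R)\,e\|\le N^{d-1}.
$$
Thus $\|v_j\|\le c_jN^{2d}$ and $\Lambda\le N^{2d}$. ∎

With $\theta=2^{-N}$, we define the weight matrix
$$
W_{jl}=(1-\theta)\,\langle v_j,v_l\rangle+\theta\,\delta_{jl}\,\|v_j\|^2 .
$$
The small diagonal term prevents complete cancellation. Together with Cauchy–Schwarz, it gives, for all real $f_1,\dots,f_M$,
$$
\theta\sum_jf_j^2\|v_j\|^2\le\sum_{j,l}W_{jl}f_jf_l\le M\sum_jf_j^2\|v_j\|^2.\tag{3}
$$

### 2.2. Quadrature error

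The filter integrates a whole family of functions at once. Let $\mathcal K=L^2(\Omega,d\omega)$ for a $\sigma$-finite measure. Let $\varphi(z,\omega)$ be real and measurable, with $\|\varphi(z,\cdot)\|_{\mathcal K}\le1$ for every $z$. Define
$$
\eta_N(R)=\inf_p\ \sup_{|z|_\infty\le4R}\|\varphi(z)-p(z)\|_{\mathcal K},
$$
where $p$ ranges over polynomials of degree at most $N-1$ with coefficients in $\mathcal K$.

**Lemma 2.** *If $R(\mu)\le R$, then*
$$
\int_\Omega\Bigl|\sum_{j,l}W_{jl}\,\varphi(\lambda_j,\omega)\varphi(\lambda_l,\omega)-\int\varphi(z,\omega)^2\mu(dz)\Bigr|\,d\omega\le CN^\gamma\bigl(\eta_N(R)+2^{-N}\bigr).
$$

*Proof.* Take $p$ with error $\eta\le1$ on the cube $|z|_\infty\le4R$. This restriction does not change the infimum, since $p=0$ satisfies it. We work in $L^2(\mu;\mathcal K)$ and put $\Psi=\sum_jv_j\otimes\varphi(\lambda_j)$. By Lemma 1,
$$
\|\Psi-p\|=\Bigl\|\sum_jv_j\otimes(\varphi-p)(\lambda_j)\Bigr\|\le\Lambda\eta .
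$$

Next we compare $p$ with $\varphi$. On the cube, $\|p(z)\|_{\mathcal K}\le2$. A univariate polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^n$ for $|t|\ge1$. Applying this along lines through the origin gives, outside the cube,
$$
\|\varphi(z)-p(z)\|_{\mathcal K}\le3\bigl(|z|_\infty/2R\bigr)^{N-1}.
$$
By Equation (2), $\int|z|_\infty^{2N-2}d\mu\le\sum_i\|H_i^{N-1}e\|^2\le dR^{2N-2}$. Hence $\|\varphi-p\|\le\eta+6\sqrt d\,2^{-N}$, and
$$
\|\Psi-\varphi\|\le2\Lambda\eta+6\sqrt d\,2^{-N}.
$$

Cauchy–Schwarz now yields
$$
\int_\Omega\Bigl|\|\Psi(\cdot,\omega)\|^2_{L^2(\mu)}-\|\varphi(\cdot,\omega)\|^2_{L^2(\mu)}\Bigr|\,d\omega\le(\Lambda+1)\|\Psi-\varphi\|.
$$
The diagonal term of $W$ adds an error of at most $\theta(\Lambda^2+1)$. Take the infimum over $p$ and use $\Lambda^2\le N^\gamma$. ∎

## 3. Filtering with square-root moment representation

One exact update followed by one exact prediction maps $\mu$ to the normalisation of
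$$
\Gamma^*_\mu(y,x)=\int g(z,y)\,q(z,x)\,\mu(dz).
$$
The integrand is the square of the *amplitude*
$$
\varphi(z;y,x)=\sqrt{g(z,y)\,q(z,x)},
$$
which has unit norm in $\mathcal K=L^2(dy\,dx)$ for each $z$. We therefore approximate $\Gamma^*_\mu$ by
$$
\Gamma_\mu(y,x)=\sum_{j,l}W_{jl}\,\varphi(\lambda_j;y,x)\,\varphi(\lambda_l;y,x).
$$

> **Algorithm 1: square-root moment filter.** Start from the moments of $\widehat\mu_1=\mu_1$ of degree at most $2N-1$. For $k=1,2,\dots$:
>
> 1. From the moments of $\widehat\mu_k$, compute $H_1,\dots,H_d$, the nodes, and $W$.
> 2. Put $\widehat h_k=\int\Gamma_{\widehat\mu_k}(Y_k,x)\,dx$.
> 3. Compute the moments of degree at most $2N-1$ of $\widehat\mu_{k+1}=\Gamma_{\widehat\mu_k}(Y_k,\cdot)/\widehat h_k$.

The approximate likelihood is $\widehat L_T=\widehat h_1\cdots\widehat h_T$. The approximate filtering density is $\widehat\pi_k\propto g(\cdot,Y_k)\,\widehat\mu_k$.

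**Proposition 3.** *For every model (1), every $N\ge2$, and all data, each $\widehat h_k$ is positive and each $\widehat\mu_k$ is a probability density with a positive definite Gram matrix. For $d=1$ and Cartesian nodes, Algorithm 1 produces the same predictive moments and likelihood as the filter of [1].*

*Proof.* By Equation (3),
$$
\theta\,\Xi\le\Gamma_\mu(y,\cdot)\le M\,\Xi,\qquad \Xi=\sum_j\|v_j\|^2g(\lambda_j,y)\,q(\lambda_j,\cdot).\tag{4}
$$
Since $\sum_jv_j=e$, the function $\Xi$ is a nonzero positive combination of densities with finite moments. A nonzero polynomial vanishes only on a null set, so the first claim follows by induction.

For $d=1$, the $v_j$ are orthogonal, and $W$ is the diagonal matrix of Gauss weights. The updated measure in [1] then has $N$ atoms with positive weights, so it is its own Gauss rule. The two recursions therefore agree. ∎

### 3.1. Computational complexity

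For $q(z,\cdot)=\mathcal N(F(z),\Sigma)$, all integrals in Algorithm 1 have closed forms. Indeed, with $\Delta=F(z)-F(z')$,
$$
\sqrt{q(z,x)\,q(z',x)}=e^{-\Delta^{\mathsf T}\Sigma^{-1}\Delta/8}\ \mathcal N\Bigl(x;\tfrac12\bigl(F(z)+F(z')\bigr),\Sigma\Bigr).
$$

Fix $d$ and use ball nodes. A step evaluates $F$ and $g$ at $O(N^d)$ nodes, compared with up to order $N^{d^2}$ in [1]. The matrix computations cost $O(N^{3d})$. Each of the $O(N^{2d})$ pairs of nodes contributes $O(N^d)$ Gaussian moments, which a recurrence gives at constant cost each. A step therefore costs $O(N^{3d})$ operations. Cartesian nodes are more expensive, and we include them because they are the direct repair of [1].

### 3.2. Convergence analysis

Lemma 2 is useful only while $R(\widehat\mu_k)$ is small compared with $N$. This is not automatic, because the radius reacts to exponentially small masses in the tails. We show that it stays of order $\sqrt N$ for all data, although the algorithm contains no truncation.

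**Assumption 4.** There are a map $F$ and constants $A,\sigma_-,\sigma_+>0$, $a\in[0,1)$, and $b\ge0$ such that $|F(z)|_*\le a|z|_*+b$ for all $z$. Moreover, the density $\mu_1$ and all the densities $x\mapsto q(z,F(z)+x)$ lie between $A^{-1}e^{-|x|^2/2\sigma_-^2}$ and $Ae^{-|x|^2/2\sigma_+^2}$.

**Lemma 5.** *Under Assumption 4, there is $C_1$ such that, for all $N\ge2$, all $k$, and all data,*
$$
R(\widehat\mu_k)\le C_1\sqrt N,\qquad\int e^{|x|_*}\,\widehat\mu_k(x)\,dx\le e^{C_1\sqrt N}.
$$

*Proof.* Let $f$ be a density with the two bounds of Assumption 4, and let $p\in\mathcal P$. Expand $p$ in the orthonormal Hermite polynomials $\psi_\alpha$ of $\mathcal N(0,\sigma_-^2I)$. Put $\tau=\sigma_-^2/4\sigma_+^2\le1/4$. Mehler's formula gives
$$
\sum_{|\alpha|<N}\psi_\alpha(x)^2\le\tau^{-N}\sum_\alpha\tau^{|\alpha|}\psi_\alpha(x)^2\le C\tau^{-N}e^{\tau|x|^2/\sigma_-^2}.
$$
By Cauchy–Schwarz and the two bounds on $f$, we obtain $p(x)^2f(x)\le C\tau^{-N}e^{-|x|^2/4\sigma_+^2}\int p^2f$. Hence, for all $t\ge0$,
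$$
\int_{|x|>t}e^{2|x|}p^2f\,dx\le C^Ne^{-t^2/8\sigma_+^2}\int p^2f\,dx.\tag{5}
$$
Choose $t=C\sqrt N$ so large that the factor on the right is at most $\theta N^{-\gamma}$.

Let $\bar R=aR(\widehat\mu_k)+b$ and $O=\{|x|_*>\bar R+t\}$. The nodes of $\widehat\mu_k$ satisfy $|F(\lambda_j)|_*\le\bar R$. Thus, on $O$,
$$
|x-F(\lambda_j)|\ge|x|_*-\bar R>t.
$$
Apply Equation (5), translated by $F(\lambda_j)$, to each component of $\Xi$. The two sides of Equation (4) then give
$$
\int_Oe^{2(|x|_*-\bar R)}\,p^2\,\widehat\mu_{k+1}\,dx\le\int p^2\,\widehat\mu_{k+1}\,dx .
$$
Since $|x|_*\le\bar R+t+\mathbf 1_O\,e^{|x|_*-\bar R}$, Lemma 1 and Minkowski's inequality yield
$$
R(\widehat\mu_{k+1})\le aR(\widehat\mu_k)+b+t+1.
$$
Taking $p=1$ also yields $\int e^{|x|_*}\widehat\mu_{k+1}\,dx\le2e^{\bar R+t}$. The same estimates hold for $\mu_1$ with $\bar R=0$. As $a<1$, iteration proves both claims. ∎

Lemmas 2 and 5 give, for every $k$ and all past data,
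$$
\|\Gamma_{\widehat\mu_k}-\Gamma^*_{\widehat\mu_k}\|_1\le\varepsilon_N:=CN^\gamma\bigl(\eta_N(C_1\sqrt N)+2^{-N}\bigr).\tag{6}
$$
The norm here integrates over both $y$ and $x$. To accumulate these errors, we compare the joint density $\rho_T=L_T\,\mu_{T+1}$ of $(Y_{1:T},X_{T+1})$ with $\widehat\rho_T=\widehat L_T\,\widehat\mu_{T+1}$. Expectations are always under the true model.

**Theorem 6.** *Under Assumption 4, for all $N\ge2$ and $T\ge1$,*
$$
\mathcal E_T:=\|\widehat\rho_T-\rho_T\|_1\le(1+\varepsilon_N)^T-1 .
$$
*Moreover,*
$$
\mathbb E\Bigl|\frac{\widehat L_T}{L_T}-1\Bigr|\le\mathcal E_T,\qquad\mathbb E\|\widehat\mu_{T+1}-\mu_{T+1}\|_1\le2\mathcal E_T,\qquad\mathbb E\|\widehat\pi_{T+1}-\pi_{T+1}\|_1\le2\mathcal E_T .
$$

*Proof.* The map
$$
(\mathcal M\rho)(y_{1:k},x)=\int\rho(y_{1:k-1},z)\,g(z,y_k)\,q(z,x)\,dz
$$
does not increase the $L^1$ norm, and $\rho_k=\mathcal M\rho_{k-1}$. By construction,
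$$
\widehat\rho_k-\mathcal M\widehat\rho_{k-1}=\widehat L_{k-1}\bigl(\Gamma_{\widehat\mu_k}-\Gamma^*_{\widehat\mu_k}\bigr).
$$
The integral of $\widehat L_{k-1}$ over $y_{1:k-1}$ is at most $1+\mathcal E_{k-1}$. Equation (6) therefore gives $\mathcal E_k\le\mathcal E_{k-1}+\varepsilon_N(1+\mathcal E_{k-1})$. Since $\mathcal E_0=0$, the first bound follows.

Integrating out $x$ gives the likelihood bound. For nonzero integrable functions $f,f'\ge0$,
$$
\Bigl\|\frac f{\|f\|_1}-\frac{f'}{\|f'\|_1}\Bigr\|_1\le\frac{2\|f-f'\|_1}{\|f'\|_1}.\tag{7}
$$
Apply this to $\widehat\rho_T(y_{1:T},\cdot)$ and $\rho_T(y_{1:T},\cdot)$, multiply by $L_T$, and integrate. This gives the predictive bound. Multiplying both joint densities by $g(x,y_{T+1})$ preserves their distance, and the same argument gives the filtering bound. ∎

**Corollary 7.** *Suppose that Assumption 4 holds, and regard $\varphi$ as a map from $\mathbb R^d$ to $\mathcal K$.*

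1. *If $\varphi$ has bounded derivatives of every order, then $\varepsilon_N=O(N^{-s})$ for every $s$.*
2. *If $\varphi$ has a bounded holomorphic extension to a strip $|\operatorname{Im}z|_\infty<r$, then $\varepsilon_N\le Ce^{-c\sqrt N}$.*
3. *If $\varphi$ is entire with $\|\varphi(z)\|_{\mathcal K}\le Ce^{C|\operatorname{Im}z|^2}$, then $\varepsilon_N\le Ce^{-cN}$.*

*Proof.* The classical estimates used here [7] come from linear operators, so they hold for $\mathcal K$-valued functions. Put $R=C_1\sqrt N$. In case 1, Jackson's theorem gives $\eta_N(R)\le C_s(R/N)^s$ for every $s$.

Suppose next that $\|\varphi\|_{\mathcal K}\le B$ on the strip of width $r$, and put $\varrho=1+r/4R$. After rescaling the cube to $[-1,1]^d$, the strip contains the Bernstein polyellipse of parameter $\varrho$. The Chebyshev coefficient of index $\alpha$ thus has norm at most $2^dB\varrho^{-|\alpha|}$. Summing over $|\alpha|\ge N$ gives
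$$
\eta_N(R)\le2^dB\,\varrho^{-N/2}\bigl(1-\varrho^{-1/2}\bigr)^{-d}.
$$
This proves case 2. In case 3, take $r=\delta\sqrt N$. Then $\log B\le C+C\delta^2N$, while $\varrho^{-N/2}\le e^{-c\delta N}$ for $\delta\le1$. A small $\delta$ finishes the proof. ∎

In case 2, an order $N=O(\log^2(T/\epsilon))$ therefore gives accuracy $\epsilon$ over $T$ steps. In case 3, $N=O(\log(T/\epsilon))$ suffices.

The regularity conditions are easy to check. For $q(z,\cdot)=\mathcal N(F(z),\Sigma)$ and complex $z$, the squared $L^2$ norm of $\sqrt{q(z,\cdot)}$ is
$$
\exp\bigl(\tfrac12\operatorname{Im}F(z)^{\mathsf T}\,\Sigma^{-1}\operatorname{Im}F(z)\bigr).
$$
The same formula applies to Gaussian measurements of a function $h(z)$. Case 2 thus holds if $F$ and $h$ are holomorphic on a strip with bounded imaginary parts. For Poisson measurements with intensity $h$, the squared norm is $e^{|h|-\operatorname{Re}h}$, so it is enough to require $\operatorname{Re}h>0$ in addition.

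Case 3 covers every stable linear Gaussian model with nondegenerate prior and noises. For this we use ball nodes, in coordinates in which the transition matrix has Euclidean norm below one.

### 3.3. Uniformity in time

To remove the dependence on $T$, we limit how informative a single measurement can be.

**Assumption 8.** The oscillation $\kappa(y)=\sup_{z,z'}g(z,y)/g(z',y)$ is finite and measurable, and it satisfies $\bar\kappa:=\sup_z\int\kappa(y)\,g(z,y)\,dy<\infty$.

This holds for Gaussian measurements of a bounded function. It also holds for Poisson intensities bounded away from $0$ and $\infty$, and for Bernoulli probabilities bounded away from $0$ and $1$.

Write $h_\mu(y)=\int g(z,y)\,\mu(dz)$, and let $\Phi_y\mu=\Gamma^*_\mu(y,\cdot)/h_\mu(y)$ be the exact filtering step. Put $V(x)=e^{|x|_*}$. The next lemma uses the coupling method of [8, 9]. We prove it in the form that we need.

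**Lemma 9.** *Suppose that Assumptions 4 and 8 hold. For every $L>0$, there is $\beta<1$ with the following property. For all probability measures $\nu,\nu'$ and all $y_0,\dots,y_{m-1}$, the map $\Phi=\Phi_{y_{m-1}}\cdots\Phi_{y_0}$ satisfies*
$$
\|\Phi\nu-\Phi\nu'\|_1\le2\beta^m+2e^{-Lm}\bigl(\nu(V)+\nu'(V)\bigr)\prod_{j<m}\kappa(y_j).
$$

*Proof.* Let $Z$ and $Z'$ be independent chains with kernel $q$, started from $\nu$ and $\nu'$. Assumption 4 gives $\int V(x)q(z,x)\,dx\le C_0V(z)^a$. Iterating this bound yields
$$
\mathbb E\exp\Bigl((1-a)\sum_{j\le m}|Z_j|_*\Bigr)\le C_0^m\,\nu(V).
$$
Let $B$ be a ball about the origin. Let $D$ be the event that $Z_j\notin B$ for more than $m/8$ indices $j\le m$, and define $D'$ likewise. If $B$ is large enough in terms of $L$, Markov's inequality gives $\mathbb P(D)\le e^{-Lm}\nu(V)$ and $\mathbb P(D')\le e^{-Lm}\nu'(V)$.

Put $G=\prod_{j<m}g(Z_j,y_j)$, and define $G'$ likewise. For $|f|\le1$,
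$$
(\Phi\nu)(f)-(\Phi\nu')(f)=\frac{\mathbb E\bigl[GG'\bigl(f(Z_m)-f(Z'_m)\bigr)\bigr]}{\mathbb EG\;\mathbb EG'}.
$$
On $B\times B$, we have $q_-\le q\le q_+$ for some $0<q_-<q_+$. Split the transition density of the pair as
$$
q(z,x)\,q(z',x')=q_-^2\,\mathbf 1_{B^4}(z,z',x,x')+r(z,z',x,x').
$$
On $B^4$, the remainder $r$ is at most $\beta^2:=1-q_-^2/q_+^2$ times the left-hand side.

Insert this splitting at all $m$ steps of the numerator. Consider a term containing the first summand, and take its last occurrence. The integral over all later variables separates from the earlier ones. Its integrand is antisymmetric under the exchange of the two chains, so it vanishes. Only the product of the remainders is left. The numerator therefore has modulus at most $2\,\mathbb E[GG'\beta^{2n}]$, where $n$ counts the steps that lie in $B^4$.

Outside $D\cup D'$, we have $n\ge m/2$. Finally, $\mathbb E[G\mathbf 1_D]/\mathbb EG\le\mathbb P(D)\prod_j\kappa(y_j)$, and likewise for $D'$. ∎

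**Theorem 10.** *Suppose that Assumptions 4 and 8 hold, and that $\varphi$ has a bounded holomorphic extension to a strip. Then, for all $N\ge2$,*
$$
\sup_{k\ge1}\mathbb E\|\widehat\mu_k-\mu_k\|_1\le Ce^{-c\sqrt N},\qquad\sup_{k\ge1}\mathbb E\|\widehat\pi_k-\pi_k\|_1\le Ce^{-c\sqrt N}.
$$

*Proof.* We first bound the one-step error $b_j=\|\widehat\mu_{j+1}-\Phi_{Y_j}\widehat\mu_j\|_1$. Let $\Delta_j(y)$ be the $L^1(dx)$ distance between $\Gamma_{\widehat\mu_j}(y,\cdot)$ and $\Gamma^*_{\widehat\mu_j}(y,\cdot)$. By Equation (7) and $b_j\le2$,
$$
b_j\le2\sqrt{\Delta_j(Y_j)/h_{\widehat\mu_j}(Y_j)}.
$$
Given the past, $Y_j$ has density $h_{\mu_j}\le\kappa\,h_{\widehat\mu_j}$. Cauchy–Schwarz and Equation (6) therefore give
$$
\mathbb E[b_j\mid Y_{1:j-1}]\le2\int\sqrt{\kappa\,h_{\mu_j}\,\Delta_j}\;dy\le2\sqrt{\bar\kappa\,\varepsilon_N}.
$$

Equation (7) also shows that $\Phi_y$ is Lipschitz with constant $2\kappa(y)$. Moreover, $\mathbb E[\kappa(Y_j)\mid Y_{1:j-1}]\le\bar\kappa$. Fix a window length $m$, put $s=\max(1,k-m)$, and let $\nu_k=\Phi_{Y_{k-1}}\cdots\Phi_{Y_s}\widehat\mu_s$. Telescoping over the window gives
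$$
\mathbb E\|\widehat\mu_k-\nu_k\|_1\le2m(2\bar\kappa)^m\sqrt{\bar\kappa\,\varepsilon_N}.
$$
If $s=1$, then $\nu_k=\mu_k$. Otherwise we apply Lemma 9. The drift bound in its proof gives $\sup_s\mathbb E\mu_s(V)=\sup_s\mathbb EV(X_s)<\infty$. With Lemma 5, we obtain
$$
\mathbb E\|\nu_k-\mu_k\|_1\le2\beta^m+C\,\bar\kappa^m\,e^{-Lm+C_1\sqrt N}.
$$

By Corollary 7, $\varepsilon_N\le Ce^{-c_0\sqrt N}$ for some $c_0>0$. Take $m=\lceil c_1\sqrt N\rceil$, with $c_1\log(2\bar\kappa)=c_0/4$. Then take $L$ with $c_1(L-\log\bar\kappa)\ge C_1+1$. All the terms are now at most $Ce^{-c\sqrt N}$.

For the filtering law, apply Equation (7) to $g(\cdot,y)\widehat\mu_k$ and $g(\cdot,y)\mu_k$, and integrate against $h_{\mu_k}(y)\,dy$. This gives $\mathbb E\|\widehat\pi_k-\pi_k\|_1\le2\,\mathbb E\|\widehat\mu_k-\mu_k\|_1$. ∎

## 4. Counterexamples and lower bounds

This section shows that the signed weights of [1] cannot be kept, and that the rates of Section 3 cannot be improved. Write $Q_Nf=\sum_jw_jf(\lambda_j)$ for the signed rule. It is exact to degree $2N-1$ [1, Lemma 2], and for Lancaster distributions [10] it can be computed explicitly.

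**Lemma 11.** *Let $\mu$ be the law of $(U,U')\in\mathbb R^2$. Suppose that both coordinates have the same law, with orthonormal polynomials $p_n$ and $N$-point Gauss rule $(t_i,\omega_i)$. Suppose also that, for all $n$,*
$$
\mathbb E[p_n(U')\mid U]=a_np_n(U),\qquad\mathbb E[p_n(U)\mid U']=a_np_n(U').
$$
*Then $Q_N$ is carried by the points $(t_i,t_j)$, with weights*
$$
w_{ij}=\omega_i\omega_j\sum_{n<N}a_n\,p_n(t_i)\,p_n(t_j).\tag{8}
$$

*Proof.* For $p\in\mathcal P$, the conditional expectation $\mathbb E[p(U,U')\mid U]$ is a polynomial of degree below $N$. Hence $p_N(x_1)$ is orthogonal to $\mathcal P$. It follows that $H_1$ preserves the polynomials in $x_1$ alone and acts on them as the Jacobi matrix. Thus $f(H_1)e=(If)(x_1)$, where $I$ is Lagrange interpolation at the $t_i$. The same holds for $H_2$, so
$$
Q_N(f\otimes f')=\langle f(H_1)e,f'(H_2)e\rangle=\mathbb E\bigl[(If)(U)\,(If')(U')\bigr].
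$$
The Lagrange basis is $\ell_i=\omega_i\sum_{n<N}p_n(t_i)p_n$. Substituting it gives Equation (8). ∎

### 4.1. Divergence for a continuous integrand

**Theorem 12.** *Let $\mu$ be the equal mixture of the product arcsine law on $[-1,1]^2$ and the uniform law on the unit circle. Then $\sum_{i,j}|w_{ij}|\ge c\log N$ for all large odd $N$. Consequently, $\sup_N|Q_Nf|=\infty$ for some continuous $f$ on $[-1,1]^2$.*

*Proof.* We can write $U=\cos\Theta$ and $U'=\cos(\Theta+\Theta')$, where $\Theta$ is a uniform angle. The independent angle $\Theta'$ is uniform with probability $1/2$, and equals each of $\pm\pi/2$ with probability $1/4$.

Lemma 11 applies with Chebyshev polynomials and $a_n=\frac12\cos(n\pi/2)$ for $n\ge1$. The Gauss rule has $\omega_i=1/N$ and $t_i=\cos\vartheta_i$, where $\vartheta_i=(2i-1)\pi/2N$. Let $D(u)=\sin((N-\frac12)u)/\sin(u/2)$ be the Dirichlet kernel. Equation (8) becomes
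$$
N^2w_{ij}=\frac12+\frac18\sum_{\pm,\pm}D\bigl(\vartheta_i\pm\vartheta_j\pm\tfrac\pi2\bigr).
$$

Let $N$ be odd, and keep only the pairs with
$$
\vartheta_j\in[\pi/8,3\pi/8],\qquad u:=\vartheta_i-\vartheta_j-\pi/2\in(0,\pi/16].
$$
For each such $j$, the number $u$ runs through all odd multiples of $\pi/2N$ in this interval, and $|D(u)|=\cot(u/2)$. The other three arguments are at distance at least $3\pi/16$ from $2\pi\mathbb Z$, so their terms are bounded. Thus $\sum_i|w_{ij}|\ge(c\log N-C)/N$. There are about $N/4$ such indices $j$, which proves the lower bound. The uniform boundedness principle supplies $f$. ∎

This contradicts [1, Proposition 3]. The proof there bounds a multiple spectral sum by the supremum of the integrand, which is not valid for noncommuting matrices.

It also contradicts [1, Proposition 10]. Let the initial state have the product arcsine law, let the later states be independent with law $\mu$, and let the measurements be independent of the states. All moments computed by the filter are then exact, and all assumptions of that proposition hold. However, the filtering measure at time one is $Q_N$, which does not converge weakly.

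### 4.2. Breakdown for a linear Gaussian model

Consider the stationary planar model
$$
dX=-X\,dt+\sqrt2\,\Sigma^{1/2}dB,\qquad\Sigma=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad Y_k=X_k^{(1)}+\sqrt r\,\xi_k,\tag{9}
$$
where $B$ is a Brownian motion, $|\rho|<1$, $r>0$, and the $\xi_k$ are independent standard normal variables. Put $s=\sqrt{1-\rho^2}$.

**Theorem 13.** *Suppose that $s+2r/s\le1/2$, as holds for $\rho=0.95$ and $r=0.025$. For all large $N$, the Gram matrix produced by the first update of [1, Algorithm 2] has a negative eigenvalue whenever $|Y_1|\le\sqrt N/100$. In particular, that filter breaks down with probability at least $1-Ce^{-cN}$.*

*Proof.* The first prediction is exact, because the conditional moments are polynomials of no larger degree. The update therefore uses Equation (8), with Hermite polynomials and $a_n=\rho^n$.

Let $y=Y_1$, and let $\beta_i\propto\omega_ie^{-(t_i-y)^2/2r}$ sum to one. The second marginal of the updated signed measure is $\nu=\sum_j\nu_j\delta_{t_j}$, where $\nu_j=\sum_i\beta_iw_{ij}/\omega_i$. The Gram form takes the value $\nu_j$ on $\ell_j(x_2)$. It therefore suffices to show that some $\nu_j$ is negative.

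By Equation (8) and the exactness of the Gauss rule,
$$
\nu(f)=\sum_i\beta_i\int f\,d\mathcal N(\rho t_i,s^2),\qquad\deg f\le N-1.\tag{10}
$$
Put $L=\frac34\sqrt N$ and $u(x)=\prod_{|t_j|\le L}(x-t_j)$. Sturm comparison in the Hermite equation shows that the nodes are at least $\pi/\sqrt{N+1/2}$ apart. Hence $n=\deg u\le0.48N$ for large $N$, and Equation (10) applies to $u^2$ and $x^2u^2$. If all $\nu_j$ were nonnegative, we would have
$$
\nu(x^2u^2)\ge L^2\,\nu(u^2),\tag{11}
$$
because $u$ vanishes at the nodes in $[-L,L]$. We prove the strict reverse inequality.

Let $\|\cdot\|_i$ be the norm of $L^2(\mathcal N(\rho t_i,s^2))$. For polynomials $f$ of degree at most $n$, the Hermite recurrences give
$$
\|xf\|_i\le\bigl(|t_i|+2s\sqrt{n+1}\bigr)\|f\|_i,\qquad\|f'\|_i\le\frac{\sqrt n}{s}\,\|f\|_i .
$$
By Taylor's formula, the second bound implies $\|u\|_i\le e^{|t_i-t_l|\sqrt n/s}\|u\|_l$ for all $i,l$.

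Put $L_0=(2\sqrt2\,r/s+0.03)\sqrt N$. If $|t_i|\le L_0$, then $n+1\le N/2$ gives
$$
\|xu\|_i\le\bigl(\sqrt2\,(s+2r/s)+0.03\bigr)\sqrt N\,\|u\|_i\le0.74\sqrt N\,\|u\|_i .
$$

It remains to treat the nodes with $|t_i|>L_0$. Since $\sum_i\omega_it_i^2=1$, some node $t_l$ has $|t_l|\le2$ and $\omega_l\ge1/(2N)$. For $|y|\le\sqrt N/100$,
$$
\frac{\beta_i\|u\|_i^2}{\beta_l\|u\|_l^2}\le2N\exp\Bigl(\frac{4-t_i^2}{2r}+(|t_i|+2)\Bigl(\frac{|y|}r+\frac{\sqrt{2N}}s\Bigr)\Bigr).
$$
The exponent is at most $-|t_i|\sqrt N/(200r)+C\sqrt N$, so the ratio is at most $e^{-cN}$ for large $N$. All nodes satisfy $|t_i|\le2\sqrt N$, and hence $\|xu\|_i^2\le CN\|u\|_i^2$. Summing over $i$ gives, for large $N$,
$$
\nu(x^2u^2)\le(0.74^2N+1)\,\nu(u^2)<L^2\,\nu(u^2),
$$
where $\nu(u^2)>0$ by Equation (10). This contradicts Equation (11). The probability bound follows from $Y_1\sim\mathcal N(0,1+r)$. ∎

With equally spaced measurements, model (9) satisfies Assumption 4 and case 3 of Corollary 7. On this same model, Algorithm 1 is thus always defined and has error at most $Ce^{-cN}$ per step.

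### 4.3. Optimality of the rates

**Proposition 14.** *Let $X_{k+1}=X_k/2+\xi_k$, with independent standard normal vectors $\xi_k$. There is a likelihood satisfying case 2 of Corollary 7 and Assumption 8 with the following property. For each $N\ge2$, any approximation to the density of $Y_1$ that depends on $\mu_1$ only through its moments of degree at most $2N-1$ has $L^1$ error at least $e^{-C\sqrt N}$ for some prior. This prior satisfies Assumption 4 with constants independent of $N$. For a linear Gaussian measurement, the corresponding lower bound is $e^{-CN}$.*

*Proof.* Let $\phi$ be the standard normal density, and let $\mathrm{He}_n$ be the monic Hermite polynomial. Put
$$
u(t)=\frac{\mathrm{He}_{2N}(\sqrt2\,t)\,e^{-t^2/2}}{\sqrt{(2N)!}},\qquad\mu_1^\pm(x)=\Bigl(1\pm\frac12u(x_1)\Bigr)\prod_i\phi(x_i).
$$
We have $|u|\le1$ by [11], so both priors satisfy Assumption 4 uniformly in $N$. Their moments agree to degree $2N-1$ by Hermite orthogonality. Furthermore,
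$$
J(\omega):=\int e^{i\omega t}u(t)\phi(t)\,dt=\frac{(-1)^N(\omega^2/2)^Ne^{-\omega^2/4}}{\sqrt{2\,(2N)!}}.
$$
For $n=\lceil2\sqrt N\rceil$, Stirling's formula gives $|J(n)|\ge e^{-C\sqrt N}$.

Take a Bernoulli measurement with success probability $\frac12+\frac14\sum_{m\ge1}2^{-m}\cos(mx_1)$. This lies in $[1/4,3/4]$ and extends holomorphically to a strip. All the $J(m)$ have the same sign. Hence the success probabilities under the two priors differ by at least $2^{-n-2}|J(n)|\ge e^{-C\sqrt N}$.

For a measurement of $x_1$ in standard normal noise, the two characteristic functions of $Y_1$ differ at $n$ by $e^{-n^2/2}|J(n)|\ge e^{-CN}$.

In either case, the approximation is the same for both priors. Its error for one of them is at least half the distance between the two laws of $Y_1$. ∎

## 5. Conclusions

The multidimensional moment filter of [1] can fail in exact arithmetic, even for a linear Gaussian model. Replacing its signed weights by a matrix acting on square roots makes positive definiteness automatic. For dissipative analytic models with Gaussian bounds, the new filter attains the best order of convergence that the moments allow. Under Assumption 8, it does so uniformly in time.

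Several limitations remain. The method needs transition densities, and our constants deteriorate as the process noise vanishes. The results therefore do not cover the small-noise, non-dissipative prey–predator experiment of [1], and Theorem 13 does not prove what caused the failures observed there. The cost is exponential in $d$. Assumption 8 excludes linear Gaussian measurements, for which we prove only the finite-horizon bound. Finally, we have not studied rounding errors, and we report no numerical experiments.

## 6. Related works

The multiplication matrices and the Cartesian nodes come from [1, 3]. For $d=1$, Gauss rules were used earlier for continuous-time filtering [12] and for mean-field equations [13]. In several dimensions, exact positive cubature rules correspond to commuting extensions of the multiplication matrices [14]. Such rules exist for genuine measures [4], and recombination finds them when the measure itself is available [15]. Algorithm 1 avoids this search altogether.

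The signed weights of [1] have the form of the Kirkwood–Dirac quasi-probability [16]. It is known that bounded functions of noncommuting operators need not be uniformly bounded in norm [17]. Theorem 12 shows that this occurs for the particular matrices built from moments, through the familiar growth of the Dirichlet kernel. The idea in Theorem 13, that the moments of a positive measure force support points into given intervals, goes back to Chebyshev, Markov, and Stieltjes.

Quadratic representations have been used before to keep filters nonnegative. The closest work is that of Cantelobre, Ciliberto, Guedj, and Rudi [18]. They learn Gaussian positive semidefinite models of the kernels on a bounded cube, and prove time-uniform bounds under a uniform mixing condition. Freeman et al. [19] use density matrices for data assimilation. Algorithm 1 instead derives its quadratic form from the current moments and works on all of $\mathbb R^d$. Point-mass and Fourier filters [20, 21] are other deterministic alternatives, and we do not claim that moments outperform them.

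Several tools in the proofs are standard. Ball nodes use hyperinterpolation [22], and Equation (5) is a restricted range inequality in the spirit of [23]. Combining forgetting with a short-window error bound is classical for particle filters [24], and lower bounds by moment matching are common in mixture estimation [25].
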